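# A Short Proof of Near-Optimality for MICE on Fine Grids, with a Corrected Error Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Beck and Guillas on the sequential design algorithm MICE asserts that it attains a fraction $1-1/e$ of the optimal mutual information, up to penalties for discretization, parameter estimation and unequal nuggets. We give a short, self-contained proof of such a bound on every sufficiently fine fixed grid. We assume a known mean, a continuous correlation function on a compact set without isolated points, and positive nuggets that are counted in the predictive variances. Our estimation penalty is logarithmic, and unequal nuggets carry no separate penalty. The original inequality follows when the correlation is known or the process variance is below an explicit threshold. Examples show that on fine grids it is false without some such restriction, and also false if the nuggets are not counted.

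## 1 Introduction

When a simulator is expensive, its runs are often chosen one at a time with the help of a Gaussian process (GP) emulator. Caselton and Zidek [2] proposed judging a design by the mutual information between the chosen and the remaining sites. Krause et al. [5] analyzed the greedy algorithm for this criterion, which is submodular but not monotone. MICE, due to Beck and Guillas [1], adapts that algorithm to computer experiments by estimating the correlation parameters and using two nuggets, $\tau^2$ and $\tau_s^2$.

Theorem 2 of [1] states that, for each $\varepsilon>0$ and design size $M$, there is a discretization on which the MICE design $D_M$ satisfies

$$
MI(D_M)\ge\Big(1-\frac1e\Big)\Big(OPT-M\varepsilon-\frac{2\alpha^2}{\sigma^2\tau^2}M^4(1+M^{3/2})^2-M^{7/2}\nu\Big),\qquad \nu=\frac{|\tau_s^2-\tau^2|}{\tau_s^2}. \tag{1}
$$

Here $\sigma^2$ is the process variance and $\alpha$ bounds the error in the estimated correlation. The argument in [1], the only one we know, follows [5]. It uses two interleaved grids, perturbation bounds for inverse matrices, a correction for parameter uncertainty, and an entropy inequality assumed on empirical grounds. It then appeals to the greedy analysis of [5].

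We instead track the information gain, which is exactly monotone. On a fine grid, averaging neighbors predicts any observation almost to the noise level. This one fact makes the mutual information almost equal to the information gain, and makes MICE almost greedy for it. All the variance estimates come from a single minimum formula.

Several ingredients are known. The minimum formula is the defining property of the best linear predictor [7]. The information gain is the criterion of maximum entropy sampling [8], and its greedy maximization is treated in [4, 9]. The final recursion is that of Nemhauser et al. [6], with additive errors as in [5]. Beck and Guillas themselves remark, after their Theorem 3, that MICE can resemble maximum-variance sampling on dense grids, but they do not use this to prove (1).

We do not prove (1) on fine grids for all parameter values, because it is false there. Read word for word, the existence claim holds trivially: on a grid of exactly $M$ points, $MI(D_M)=OPT=0$. The proof and discussion in [1] concern fine grids, however, and so do our results. Theorem 1 gives a bound for all $M$, $\alpha$, $\sigma$ and positive nuggets. Theorem 2 recovers (1) under explicit conditions, and Theorem 3 gives the counterexamples.

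Sections 2 and 3 fix the model and the algorithm, Section 4 states the results, and Section 5 concludes. The appendix contains the proofs.

## 2 Gaussian process modeling with a nugget

Let $\mathcal X\subset\mathbb R^p$ be compact and without isolated points, so that grids can be refined everywhere. A *grid* is a finite set $F\subset\mathcal X$, and its *mesh width* is $\max_{x\in\mathcal X}\operatorname{dist}(x,F)$. A *correlation function* is a positive semidefinite kernel with unit diagonal.

Let $Y$ be a GP with covariance $\sigma^2K$, where $K$ is a continuous correlation function. As in the proof of (1) in [1], the mean is known. A nugget $\tau^2>0$ means that the observations $Z(x)$, $x\in F$, have covariance matrix $\sigma^2(K_F+\tau^2I)$.

For $A\subset F$ and $x\in F\setminus A$, the variance of $Z(x)$ given $Z_A$ is $\sigma^2v(x|A)$, where

$$
v(x|A)=1+\tau^2-k_A(x)^T(K_A+\tau^2I)^{-1}k_A(x)=\min_w\big\{w^TK_Fw+\tau^2\|w\|_2^2\big\}. \tag{2}
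$$

Here $k_A(x)=(K(x,a))_{a\in A}$, and the minimum is over vectors supported on $A\cup\{x\}$ with $w_x=1$. The second equality follows by completing the square. It shows at once that

$$
\tau^2\le v(x|B)\le v(x|A)\le 1+\tau^2\qquad\text{for }A\subseteq B\subseteq F\setminus\{x\}. \tag{3}
$$

Formula (2) counts the nugget at $x$ itself. The predictive variance displayed in [1] omits this term, but it is needed to identify variance ratios with increments of mutual information, as [1] does. Theorem 3(b) shows that (1) fails without it.

## 3 Mutual information and sequential design

### 3.1 Two measures of information

Logarithms are natural. The mutual information and the information gain of $A\subseteq F$ are

$$
MI(A)=\mathcal H(Z_A)-\mathcal H(Z_A|Z_{F\setminus A})\ge0,\qquad G(A)=\tfrac12\log\det(I+\tau^{-2}K_A),
$$

where $\mathcal H$ is differential entropy [3]. By the Schur complement formula,

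$$
\Delta(x|A):=G(A\cup\{x\})-G(A)=\tfrac12\log\frac{v(x|A)}{\tau^2}. \tag{4}
$$

By (3), these increments are nonnegative and do not increase as $A$ grows.

Fix a candidate set $X_{cand}\subseteq F$ with at least $M$ points. Let $OPT$ and $G^*$ be the maxima of $MI$ and $G$ over its $M$-point subsets.

### 3.2 MICE algorithm

Given an estimated correlation function $\hat K$, write $\hat v$ for (2) computed with $(\hat K,\tau^2)$, and $\hat v_s$ for (2) computed with $(\hat K,\tau_s^2)$.

> **Require:** a fixed grid $F$, candidates $X_{cand}$, nuggets $\tau^2,\tau_s^2>0$, and a size $M$. Start from $D_0=\emptyset$ and repeat for $i=1,\dots,M$:
>
> **Step 1.** Obtain a correlation function $\hat K=\hat K_i$, by any rule.
>
> **Step 2.** Choose $x_i\in X_{cand}\setminus D_{i-1}$ to maximize $\hat v(x|D_{i-1})\,/\,\hat v_s(x|F\setminus(D_{i-1}\cup\{x\}))$.
>
> **Step 3.** Set $D_i=D_{i-1}\cup\{x_i\}$.
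>
> **Output:** $D_M$.

## 4 Near-optimality of MICE

### 4.1 The main bound

Put $c_M=1-(1-1/M)^M>1-1/e$.

**Theorem 1** *In the setting of Sections 2 and 3, let $M\ge1$ and $\varepsilon>0$. There is $\delta_0>0$, depending only on $\mathcal X,K,\tau,\tau_s,M,\varepsilon$, with the following property. If $F$ has mesh width at most $\delta_0$, and $|\hat K_i-K|\le\alpha$ pointwise for every $i$, then*

$$
MI(D_M)\ge c_M(G^*-M\varepsilon-M\ell)\ge c_M(OPT-M\varepsilon-M\ell), \tag{5}
$$

*where*

$$
\ell=\log\Big(1+\frac{M\alpha}{\tau^2}\Big)+\frac12\log\Big(1+\frac{2\alpha}{\tau_s^2}\Big).
$$

Since $MI\ge0$, the factor $c_M$ may be replaced by any smaller positive number, such as $1-1/e$. The grid need not be regular, and $K$ may take negative values. When the correlation is known, $\ell=0$ whatever the two nuggets are.

The absence of isolated points is used only to supply many grid points near each site. It can be dropped if each site may instead be listed sufficiently many times, with independent nugget noise.

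### 4.2 The bound of Beck and Guillas

**Theorem 2** *Under the assumptions of Theorem 1, inequality (1) holds on every sufficiently fine grid in each of the following cases:*

*(a) $\alpha=0$;*

*(b) $M^{5/2}\nu\ge\frac12\log(1+\tau^{-2})$;*

*(c) $4\sigma^2(1+\tau^{-2})\le M^2$.*

Case (b) includes the default nuggets of [1], $\tau^2=10^{-12}$ and $\tau_s^2=1$, for all $M\ge3$. In this case the right side of (1) is negative, whereas (5) remains informative for small enough $\alpha$.

Neither $MI$ nor the MICE design depends on $\sigma$, so its presence in (1) amounts to a choice of units for the output. Case (c) gives units in which (1) holds for all $\alpha$ and $\tau_s$.

### 4.3 Two counterexamples

**Theorem 3** *Let $\mathcal X=[0,1]$, $X_{cand}=F$ and $\varepsilon=1/10$, and fix any $\sigma>0$.*

*(a) Let $M=3$. For every sufficiently small $\tau$ and every $\tau_s\ge\tau$, there are smooth, stationary, positive correlation functions $K,\hat K$ with $|K-\hat K|\le\alpha=\tau$ such that MICE, run with $\hat K_i=\hat K$, violates (1) on every sufficiently fine grid.*

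*(b) Suppose that Step 2 uses $\hat v-\tau^2$ and $\hat v_s-\tau_s^2$ in place of $\hat v$ and $\hat v_s$. Let $M=2$, $\alpha=0$ and $\tau^2=\tau_s^2=1/100$. There is a continuous nonnegative correlation function for which (1) fails on every sufficiently fine equispaced grid.*

By (a), no value of $\sigma$ independent of $\tau$ makes (1) valid on fine grids. A faulty step in [1] is the bound $\|(K_A+\tau^2I)^{-1}\|_2\le(1+\tau^2)^{-1}$. In general only the bound $\tau^{-2}$ is available.

## 5 Conclusion

On a fine fixed grid, with a known mean and the nuggets counted in the variances, MICE is an approximately greedy algorithm for the information gain. Its near-optimality then follows from (2) and the classical greedy recursion. The argument does not address the coarse grids often used in practice, where the denominator of the criterion can vary appreciably.

## Appendix. Proofs of theorems

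**Proof. [Theorem 1]** Put $\eta=\varepsilon/3$.

*i) Averaging neighbors.* Choose an integer $n\ge1$ with $1+2/n\le e^{2\eta}$. By uniform continuity, choose $r>0$ such that

$$
2-2K(x,x')\le\min(\tau^2,\tau_s^2)/n\qquad\text{whenever }\|x-x'\|\le r.
$$

Cover $\mathcal X$ by finitely many open balls of radius $r/2$ centered in $\mathcal X$. Each contains infinitely many points of $\mathcal X$. Hence, for $\delta_0$ small enough, each contains at least $n+M$ points of $F$.

Let $x\in F$ and $B\subseteq F\setminus\{x\}$, with $|F\setminus B|\le M$. Then $B$ contains distinct points $b_1,\dots,b_n$ within distance $r$ of $x$. In (2), take $w=\frac1n\sum_j(\mathbf e_x-\mathbf e_{b_j})$, where $\mathbf e_x$ is the unit vector at $x$. Then $\|w\|_2^2=1+1/n$, and convexity gives

$$
w^TK_Fw\le\frac1n\sum_j\big(2-2K(x,b_j)\big).
$$

The same inequality holds for $\hat K$, with a right side larger by at most $2\alpha$. Together with (3), this gives

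$$
\tau^2\le v(x|B)\le e^{2\eta}\tau^2,\qquad \tau_s^2\le\hat v_s(x|B)\le e^{2\eta}(\tau_s^2+2\alpha). \tag{6}
$$

For $A=\{a_1,\dots,a_M\}$, the chain rule for entropy yields

$$
G(A)-MI(A)=\sum_{j=1}^M\frac12\log\frac{v(a_j|F\setminus\{a_j,\dots,a_M\})}{\tau^2}\in[0,M\eta]. \tag{7}
$$

In particular, $OPT\le G^*$.

*ii) MICE is almost greedy for $G$.* If $w$ has at most $M$ nonzero entries, then

$$
|w^T(K_F-\hat K_F)w|\le\alpha\|w\|_1^2\le M\alpha\|w\|_2^2 .
$$

The quadratic forms defining $v$ and $\hat v$ are both at least $\tau^2\|w\|_2^2$. On such vectors, each is therefore at most $\rho=1+M\alpha/\tau^2$ times the other. The same is true of their minima $v(x|D)$ and $\hat v(x|D)$ for $D=D_{i-1}$.

For any $x\in X_{cand}\setminus D$, the choice of $x_i$ and the bounds (6) on the denominators now give

$$
v(x|D)\le\rho\,\hat v(x|D)\le\rho\, e^{2\eta}\Big(1+\frac{2\alpha}{\tau_s^2}\Big)\hat v(x_i|D)\le e^{2\eta+2\ell}\,v(x_i|D).
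$$

By (4), $\Delta(x|D)\le\Delta(x_i|D)+\eta+\ell$.

*iii) The greedy recursion.* Let $A^*$ attain $G^*$. Since the increments of $G$ are nonnegative and nonincreasing,

$$
G^*\le G(D\cup A^*)\le G(D)+\sum_{x\in A^*\setminus D}\Delta(x|D)\le G(D)+M\big(\Delta(x_i|D)+\eta+\ell\big).
$$

With $T=G^*-M(\eta+\ell)$, this reads

$$
T-G(D_i)\le(1-1/M)\big(T-G(D_{i-1})\big).
$$

As $G(D_0)=0$, we obtain $G(D_M)\ge c_MT$. Finally, (7) and $c_M\ge\frac12$ give

$$
MI(D_M)\ge c_MT-M\eta\ge c_M(G^*-3M\eta-M\ell).\qquad\square
$$

**Proof. [Theorem 2]** In case (a), $\ell=0$ and (5) implies (1). In case (b), (3) and (4) give $OPT\le G^*\le\frac M2\log(1+\tau^{-2})\le M^{7/2}\nu$, so the right side of (1) is negative.

In case (c), we use the gap between $c_M$ and $1-1/e$. Comparing the power series of the logarithms shows that $(1-1/M)^M\le e^{-1}(1-\frac1{2M})$. Hence $c_M\ge(1-1/e)(1+s)$ with $s=1/(4M)$.

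Also $1+2\alpha/\tau_s^2\le(1+\nu)(1+2\alpha/\tau^2)$. Thus $M\ell\le L+M\nu/2$, where $L=M(M+1)\alpha/\tau^2$. Theorem 1, applied with $\varepsilon/2$, gives

$$
\frac{MI(D_M)}{1-1/e}\ge(1+s)\Big(G^*-L-\frac{M(\varepsilon+\nu)}2\Big)\ge OPT-M\varepsilon-M\nu-\big[(1+s)L-sG^*\big].
$$

We have $G^*\ge\frac12\log(1+\tau^{-2})\ge\frac1{2(1+\tau^2)}$. The arithmetic–geometric mean inequality and condition (c) then give

$$
(1+s)L-sG^*\le\frac{(1+s)^2L^2}{4sG^*}\le\frac{2\alpha^2}{\sigma^2\tau^2}\,M^4\Big(\frac{(1+s)(M+1)\sqrt M}{2}\Big)^2 .
$$

The last fraction is at most $\frac58(M^{3/2}+M^{1/2})\le1+M^{3/2}$. Since $M\nu\le M^{7/2}\nu$, inequality (1) follows. $\square$

**Proof. [Theorem 3]** (a) For $0<\tau<1$, let

$$
K(x,x';\xi)=1-\tau\sin^2\big(\pi\xi(x-x')\big)=1-\frac\tau2+\frac\tau2\cos\big(2\pi\xi(x-x')\big).
$$

These are correlation functions with values in $[1-\tau,1]$. Take $\xi=4$ for $K$ and $\xi=1$ for $\hat K$.

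Fix $\tau$ and $\tau_s$, and take any sequence of grids with mesh width tending to zero. Pass to a subsequence along which $x_i\to z_i$ for $i=1,2,3$. By (6), applied with $\hat K$ as the true correlation and zero error, the denominators in Step 2 tend uniformly to $\tau_s^2$. The explicit expression in (2) is continuous in all the sites. Therefore $z_i$ maximizes the numerator over $[0,1]$, given the preceding limit points.

At the second step, the numerator is $1+\tau^2-\hat K(x,z_1)^2/(1+\tau^2)$. This forces $z_2-z_1\in\frac12+\mathbb Z$.

At the third step, the correlation vector is $(1-\tau u,\,1-\tau(1-u))$, where $u=\sin^2(\pi(x-z_1))$. The matrix inverted in (2) has eigenvectors $(1,1)$ and $(1,-1)$. The component of the correlation vector along the first is constant, and its component along the second vanishes exactly when $u=\frac12$. Hence $z_3-z_1\in\frac14+\frac12\mathbb Z$.

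All true correlations among $z_1,z_2,z_3$ thus equal $1$. This holds for every convergent subsequence, so (7) gives

$$
\limsup MI(D_3)\le\tfrac12\log(1+3\tau^{-2})=\log(1/\tau)+O(1),
$$

where $O(1)$ refers to $\tau\to0$. On the other hand, the true correlation matrix of $\{0,\frac1{12},\frac16\}$ has eigenvalues $3-\frac32\tau$, $\frac34\tau$ and $\frac34\tau$. By (7) and continuity,

$$
\liminf OPT\ge2\log(1/\tau)-O(1).
$$

The penalties in (1) stay bounded as $\tau\to0$, because $\alpha/\tau=1$ and $\nu\le1$. Since $2(1-1/e)>1$, the inequality fails for small $\tau$.

(b) Let $\theta$ vanish on $[0,\frac{199}{200}]$ and then increase linearly to $\theta(1)=\pi/2$. Put $\phi=(\cos\theta,\sin\theta)^T$ and $K(x,x')=\phi(x)^T\phi(x')$. The Woodbury identity gives

$$
v(x|A)-\tau^2=\phi(x)^T\Big(I+100\sum_{a\in A}\phi(a)\phi(a)^T\Big)^{-1}\phi(x).
$$

On equispaced grids of $N\to\infty$ points, $100N$ times the denominator therefore tends uniformly to $\phi(x)^TS^{-1}\phi(x)$, where $S=\int_0^1\phi\phi^T\,dx$.

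The matrix $S$ is positive definite, with trace $1$ and $S_{22}\le1/200$. Its eigenvalues thus satisfy $\lambda_1\ge199\lambda_2>0$. Its entries are positive, so it has a leading unit eigenvector $q$ in the positive quadrant, and $q$ is a value of $\phi$.

The first numerator is constant, so $\phi(x_1)\to q$. With $t=(q^T\phi(x))^2$, the rescaled criterion at the second step tends uniformly to

$$
\frac{t/101+(1-t)}{t/\lambda_1+(1-t)/\lambda_2}.
$$

This is a weighted mean of $\lambda_1/101$ and the smaller number $\lambda_2$, and it is maximal only at $t=1$. Hence $\phi(x_2)\to q$ as well, and

$$
\limsup MI(D_2)\le\tfrac12\log201<2.66.
$$

Since $K(0,1)=0$, (7) gives $\liminf OPT\ge\log101$. The right side of (1) therefore has lower limit at least $(1-1/e)(\log101-0.2)>2.78$. $\square$
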